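\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={440pt,575pt},headheight=9pt,centering]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cmp}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Diagonal optimality conditions with correlated random coefficients]{Diagonal optimality conditions for designs in multiple linear regression with correlated random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

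\begin{abstract}
We consider linear regression on the hypercube with random coefficients and one response per unit. For equi-correlated slopes, Gra{\ss}hoff, Holling, R\"ottger and Schwabe characterized $D$-optimal rhombic vertex designs by the diagonality of a matrix from the equivalence theorem. We prove this characterization for arbitrary designs and three full-dimensional classes of dispersion matrices without symmetry, and we extend it to Kiefer's criteria. We also solve the equi-correlated model in every dimension. This proves their conjecture on rhombic designs and gives the exact region in which an optimal rhombic design exists.
\end{abstract}

\maketitle

\section{Introduction}
When regression coefficients vary between subjects and every subject is observed once, the variance of a response is a quadratic function of the experimental setting. Extreme settings are then not always the most informative ones, and an optimal design depends on the dispersion matrix $D$ of the coefficients. In applications the slopes will rarely have equal variances and equal correlations, so one would like to understand this dependence without symmetry assumptions.

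Gra{\ss}hoff, Doebler, Holling and Schwabe \cite{GDHS} found $D$-optimal designs on $[-1,1]^K$ for uncorrelated coefficients. Gaffke, Gra{\ss}hoff and Schwabe \cite{GGS} treated general $D$ numerically. For non-diagonal $D$ their algorithms require non-convex quadratic minimization over the cube, which confines them to small $K$. The closest work is that of Gra{\ss}hoff, Holling, R\"ottger and Schwabe \cite{GHRS}, where the slopes are homoscedastic, equi-correlated and uncorrelated with the intercept. Their results concern the matrix $\Gamma=(K+1)D-M^{-1}$, where $M$ is the information matrix. Apart from one exceptional design for odd $K$, a rhombic vertex design is $D$-optimal exactly when $\Gamma$ is diagonal with trace zero and non-positive slope entries \cite[Theorem~4.1]{GHRS}. An interior support point forces $\Gamma=0$, which gives a necessary condition on the diagonal of $D^{-1}$ \cite[Theorem~4.4, Corollary~4.5]{GHRS}. They compute optimality regions for $K\le5$ and conjecture that an optimal rhombic design exists whenever $K$ is even or the correlation is at most $\frac12$.

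The present paper shows that the diagonal form of $\Gamma$ requires symmetry neither of the design nor of $D$. Section~\ref{s:setup} fixes the notation. Section~\ref{s:regression} introduces three classes of dispersion matrices, defined by the signs of the covariances, by diagonal dominance and by a factor structure. Each class has non-empty interior in the space of symmetric matrices, whereas the model in \cite{GHRS} has three parameters. Section~\ref{s:main} contains the main result, Theorem~\ref{t:main}: on these classes the diagonal form characterizes all optimal designs, and the optimal information matrix comes from a concave problem in $K$ variables. With one restriction in the second class, this holds for Kiefer's criteria $\phi_q$, $q\ge0$, and so for $A$-optimality as well. The condition for interior points becomes necessary and sufficient, and we show in which sense the three classes are sharp. Section~\ref{s:explicit} solves the equi-correlated model for all $K$ and all correlations, proves the conjecture, and gives closed forms when the non-zero covariances form a forest.

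The concave problem is a relaxation of the design problem, similar to the log-determinant relaxation of Wainwright and Jordan \cite{WJ}. The main task is to show that its solution is attained by a design. For this we use linear conditional expectations, as in Qaqish \cite{Qaqish} and Wermuth, Marchetti and Cox \cite{WMC}, and a theorem of Ball and Prodromou \cite{BP} on sections of the cube. Our sign condition is also known from exact semidefinite relaxations of quadratic programs \cite{KK}.

\section{General setup}\label{s:setup}
Let $\XX=[-1,1]^K$, $p=K+1$ and $f(x)=(1,x_1,\dots,x_K)^T$. Rows and columns of $p\times p$ matrices are indexed by $0,\dots,K$, and $e_0,\dots,e_K$ are the unit vectors. The symbols $\succeq$ and $\succ$ refer to the Loewner order, while $\ge$ and $|\cdot|$ are applied entrywise. For a matrix $N$, $\diag(N)$ is its diagonal part.

We observe independent responses $Y_i=f(x_i)^Tb_i+\varepsilon_i$ and wish to estimate the mean of the random coefficients $b_i$. As in \cite{GHRS}, the error is absorbed into the random intercept, so a response at $x$ has variance $\sigma^2(x)=f(x)^TDf(x)$ with a known matrix $D=(d_{ij})$. We assume throughout that
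\begin{equation}\label{eq:standing}
D\succeq\epsilon\, e_0e_0^T\quad\text{for some }\epsilon>0.
\end{equation}
This holds if $D\succ0$ or if the error variance is positive. A design $\xi$ is a finitely supported probability measure on $\XX$, with information matrix
\[M(\xi)=\sum_x\xi(x)\,f(x)f(x)^T/\sigma^2(x).\]

Fix $q\in[0,\infty)$ and put $\alpha=1/(q+1)$. Kiefer's criteria are $\phi_0(M)=(\det M)^{1/p}$ and $\phi_q(M)=(\tr(M^{-q})/p)^{-1/q}$ for $q>0$, with value $0$ at singular $M$. A design is \emph{optimal} if it maximizes $\phi_q(M(\xi))$. Thus $q=0$ gives $D$-optimality and $q=1$ gives $A$-optimality. Let
\[\Gamma(\xi)=\tr\big(M(\xi)^{-q}\big)D-M(\xi)^{-q-1},\qquad \psi(x;\xi)=f(x)^T\Gamma(\xi)f(x).\]
For $q=0$ this is the matrix $pD-M(\xi)^{-1}$ of \cite{GHRS}. The standard theory, applied to the regression function $f/\sigma$, gives the following.

\begin{thm}[Equivalence theorem, \cite{Kiefer,Pukelsheim}]\label{t:equivalence}
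Optimal designs exist, and all of them have the same non-singular information matrix. A design $\xi$ with non-singular $M(\xi)$ is optimal if and only if $\psi(x;\xi)\ge0$ for all $x\in\XX$. In that case $\psi(x;\xi)=0$ on the support of $\xi$.
\end{thm}

We write $M^*$ and $\Gamma^*$ for the matrices shared by the optimal designs. A \emph{moment matrix} is a matrix $C=\EE f(X)f(X)^T$, where $X$ is a random vector with finitely many values in $\XX$. Moment matrices form a compact convex set that does not depend on $D$. If $X$ has distribution $\pi$, then
\begin{equation}\label{eq:reweight}
\xi(x)=\frac{\pi(x)\sigma^2(x)}{\tr(DC)}\quad\text{is a design with}\quad M(\xi)=\frac{C}{\tr(DC)},
\end{equation}
and every design arises in this way. The next lemma is Lagrange duality for a relaxation of the design problem.

\begin{lemma}\label{l:multipliers}
Let $H_1,\dots,H_m$ be linearly independent symmetric matrices with $(H_j)_{00}>0$ and $f(x)^TH_jf(x)\ge0$ on $\XX$. Put $A(\theta)=D-\sum_j\theta_jH_j$ and suppose that $\Theta=\{\theta\ge0: A(\theta)\succ0\}$ is not empty. Let
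\[F(\theta)=\log\det A(\theta)\quad(q=0),\qquad F(\theta)=\frac{\tr (A(\theta)^{1-\alpha})}{1-\alpha}\quad(q>0).\]
\begin{itemize}
\item[(i)] $F$ has a unique maximizer on $\Theta$. It is the only $\theta\in\Theta$ for which $N=A(\theta)^{-\alpha}$ satisfies
\begin{equation}\label{eq:KKT}
\tr(H_jN)\ge0,\qquad\theta_j\tr(H_jN)=0\qquad(j=1,\dots,m).
\end{equation}
\item[(ii)] If $N/N_{00}$ is a moment matrix for this $\theta$, then $M^*=N/\tau$ and $\Gamma^*=\tau^{q+1}\sum_j\theta_jH_j$, where $\tau=\tr (A(\theta)^{1-\alpha})$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The set $\Theta$ is convex, and it is bounded because $A(\theta)_{00}>0$ on $\Theta$. The function $F$ is strictly concave on $\{\theta\in\RR^m:A(\theta)\succ0\}$, with partial derivatives $-\tr(H_jA(\theta)^{-\alpha})$. So \eqref{eq:KKT} is the first-order condition for a maximum, and only existence remains to be shown.

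For $q=0$, $F$ tends to $-\infty$ as $A(\theta)$ approaches a singular matrix. For $q>0$, let $\theta$ maximize $F$ on the closure of $\Theta$, and suppose that $A(\theta)$ is singular. Take $\theta'\in\Theta$ and $\delta>0$ with $A(\theta')\succeq\delta I$. By monotonicity of eigenvalues,
\[\tr \big(A((1-t)\theta+t\theta')^{1-\alpha}\big)\ge(1-t)\tr \big(A(\theta)^{1-\alpha}\big)+(t\delta)^{1-\alpha}.\]
For small $t>0$ this exceeds $\tr (A(\theta)^{1-\alpha})$, a contradiction.

(ii) By \eqref{eq:KKT}, $\tr(DN)=\tr(A(\theta)N)=\tau$. Hence \eqref{eq:reweight} gives a design with $M=N/\tau$. As $M^{-q-1}=\tau^{q+1}A(\theta)$ and $\tr (M^{-q})=\tau^{q+1}$, it has $\Gamma=\tau^{q+1}\sum_j\theta_jH_j$. It is optimal by Theorem~\ref{t:equivalence}.
\end{proof}

\section{Multiple linear regression without symmetry}\label{s:regression}

\subsection{The shifted dispersion matrix}
We apply Lemma~\ref{l:multipliers} to $E_k=e_0e_0^T-e_ke_k^T$, $k=1,\dots,K$, for which $f(x)^TE_kf(x)=1-x_k^2$. The set $\Theta$ is not empty by \eqref{eq:standing}. Denote the maximizer by $\lambda=(\lambda_1,\dots,\lambda_K)$ and put
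\begin{equation}\label{eq:shift}
\hat A=D+\diag\Big(-\sum_k\lambda_k,\lambda_1,\dots,\lambda_K\Big),\qquad \hat C=\frac{\hat A^{-\alpha}}{(\hat A^{-\alpha})_{00}}.
\end{equation}
Thus $\lambda$ is the unique non-negative vector such that $\hat A\succ0$ and
\begin{equation}\label{eq:slack}
\hat C_{kk}\le1,\qquad\lambda_k(1-\hat C_{kk})=0\qquad(k=1,\dots,K).
\end{equation}

\begin{lemma}\label{l:diagonal}
$\Gamma^*$ is diagonal if and only if $\hat C$ is a moment matrix.
\end{lemma}
\begin{proof}
``$\Leftarrow$'' This is Lemma~\ref{l:multipliers}(ii).

\noindent``$\Rightarrow$'' Let $\Gamma^*=\diag(\gamma_0,\dots,\gamma_K)$. The function $\gamma_0+\sum_k\gamma_kx_k^2$ has minimum $0$ on $\XX$, attained at all support points of an optimal design. If $\gamma_k>0$ for some $k\ge1$, these points have $x_k=0$, and $M^*$ is singular. So $\gamma_k\le0$ for $k\ge1$, and the minimum is $\gamma_0+\dots+\gamma_K=0$.

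With $\theta_k=-\gamma_k/\tr((M^*)^{-q})\ge0$, the matrix $D-\sum_k\theta_kE_k$ is therefore a positive multiple of $(M^*)^{-q-1}$. Moreover $\tr(E_kM^*)\ge0$, and $\sum_k\theta_k\tr(E_kM^*)=0$ because $\psi$ vanishes on the support. Hence $\theta$ satisfies \eqref{eq:KKT}, so $\theta=\lambda$ and $\hat C=M^*/M^*_{00}$. This is a moment matrix by \eqref{eq:reweight}.
\end{proof}

\subsection{Balanced and slope-dominant dispersion matrices}
The \emph{comparison matrix} $\cmp B$ of a symmetric matrix $B$ has diagonal entries $B_{ii}$ and off-diagonal entries $-|B_{ij}|$. Since $y^T\cmp By\ge|y|^T\cmp B|y|$ for all $y$,
\begin{equation}\label{eq:compare}
\cmp B\ge G\ \text{ and }\ G\succ0\quad\text{imply}\quad\cmp B\succ0.
\end{equation}

\begin{defn}
Let $B=\begin{pmatrix}B_{00}&c^T\\c&B_1\end{pmatrix}$ be a symmetric $p\times p$ matrix.
\begin{itemize}
\item[(i)] $B$ is \emph{balanced} if $SBS=\cmp B$ for a diagonal matrix $S$ with diagonal entries $\pm1$.
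\item[(ii)] $B$ is \emph{slope-dominant} if $\cmp{B_1}\succ0$ and $\cmp{B_1}u\ge|c|$ for some $u\in[0,1]^K$.
\end{itemize}
\end{defn}

The \emph{graph} of $B$ joins $i\ne j$ when $B_{ij}\neq0$. By Harary's theorem \cite{Harary}, $B$ is balanced if and only if every cycle of this graph carries an even number of positive entries. This covers all matrices with non-positive covariances and all matrices whose graph is a forest, however strong the correlations are. A dispersion matrix is slope-dominant if $d_{kk}>\sum_{j\ne k}|d_{kj}|$ for $k=1,\dots,K$, as one sees with $u=\one$. If the intercept is uncorrelated with the slopes, slope dominance just means $\cmp{D_1}\succ0$.

We build a random vector one coordinate at a time with linear conditional means, as in \cite{Qaqish,WMC}. In general these means may leave $[-1,1]$. The point of the next lemma is that slope dominance provides an order of the coordinates in which they do not.

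\begin{lemma}\label{l:sequential}
Let $C\succ0$ with $C_{00}=1$ and $C_{kk}\le1$ for all $k$. If $B=C^{-1}$ is balanced or slope-dominant, then $C$ is a moment matrix. If in addition $C_{kk}<1$ for all $k\ge1$, the random vector can be chosen to take the value $(C_{10},\dots,C_{K0})\in(-1,1)^K$ with positive probability.
\end{lemma}
\begin{proof}
Suppose first that $B$ is balanced. A positive definite matrix with non-positive off-diagonal entries has a non-negative inverse \cite[Chapter~6]{BPl}, so $\cmp B^{-1}=SCS=|C|$. Its first column has the form $(1,u^T)^T$ with $u\in[0,1]^K$, and $\cmp{B_1}u=|c|$. Thus $B$ is slope-dominant, and it suffices to treat that case. We use induction on $K$, the case $K=0$ being trivial.

\emph{Choice of the last coordinate.} The vector $v=\one-u$ is non-negative. If all entries of $\cmp{B_1}v$ were negative, then $v\neq0$ and $v^T\cmp{B_1}v<0$, which is impossible. So for some $k$ we have $(\cmp{B_1}\one)_k\ge(\cmp{B_1}u)_k\ge|c_k|$. After relabelling, $k=K$, that is,
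\begin{equation}\label{eq:row}
\sum_{j=0}^{K-1}|B_{Kj}|\le B_{KK}.
\end{equation}

\emph{Removing this coordinate.} Delete row and column $K$ of $C$. The inverse of the resulting matrix $C'$ is the Schur complement $B'$ with entries $B_{ij}-B_{iK}B_{Kj}/B_{KK}$. Let $G'$ be the corresponding Schur complement of $G=\cmp B$. The triangle inequality gives $\cmp{B'}\ge G'$. The slope block of $G'$ is a Schur complement of $\cmp{B_1}\succ0$, so $\cmp{B_1'}\succ0$ by \eqref{eq:compare}. Put $\bar u=(1,u_1,\dots,u_K)^T$ and $\bar u'=(1,u_1,\dots,u_{K-1})^T$. Slope dominance of $B$ says that $(G\bar u)_k\ge0$ for $k\ge1$. Hence, for $1\le k<K$,
\[(\cmp{B'}\bar u')_k\ge(G'\bar u')_k=(G\bar u)_k+\frac{|B_{kK}|}{B_{KK}}(G\bar u)_K\ge0.\]
So $B'$ is slope-dominant. By induction there are $X_0=1$ and $X_1,\dots,X_{K-1}\in[-1,1]$ with $\EE X_iX_j=C_{ij}$.

\emph{Restoring it.} Let $Z=-\sum_{j<K}B_{Kj}X_j/B_{KK}$. Then $|Z|\le1$ by \eqref{eq:row}, and row $K$ of $BC=I$ gives
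\[\EE ZX_j=C_{Kj}\quad(j<K),\qquad\EE Z^2=C_{KK}-1/B_{KK}.\]
Put $\eta=1/(1+B_{KK}(1-C_{KK}))\in(0,1]$. Given $X_1,\dots,X_{K-1}$, let $X_K=Z$ with probability $1-\eta$, and $X_K=\pm1$ with probabilities $\eta(1\pm Z)/2$. The conditional mean of $X_K$ is $Z$, so $\EE X_KX_j=C_{Kj}$ for $j<K$. Also $\EE X_K^2=\EE Z^2+\eta(1-\EE Z^2)=C_{KK}$.

Finally, let $C_{kk}<1$ for all $k\ge1$. By induction, the event that $X_j=C_{j0}$ for all $j<K$ has positive probability. On this event $Z=C_{K0}$. Since $\eta<1$ and $C_{k0}^2\le C_{kk}<1$, the last assertion follows.
\end{proof}

For $q>0$ we need fractional powers. The following fact is classical for $M$-matrices \cite{Ando}, and we include the short proof.

\begin{lemma}\label{l:powers}
Let $B\succ0$ and $0<\alpha\le1$. If $\cmp B\succ0$, then $\cmp{B^\alpha}\succ0$. If $B$ is balanced, so is $B^\alpha$.
\end{lemma}
\begin{proof}
In both cases $\cmp B\succ0$. After scaling, all eigenvalues of $B$ and $\cmp B$ lie in $(0,1)$. With $R=I-B$ we have $|R|=I-\cmp B$. The binomial series gives
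\[B^\alpha=I-\sum_{n\ge1}c_nR^n,\qquad\cmp B^\alpha=I-\sum_{n\ge1}c_n|R|^n,\qquad c_n\ge0.\]
As $|R^n|\le|R|^n$, we obtain $\cmp{B^\alpha}\ge\cmp B^\alpha$, and \eqref{eq:compare} applies. If $SBS=\cmp B$, then $SB^\alpha S=\cmp B^\alpha$, which has non-positive off-diagonal entries.
\end{proof}

\subsection{Dispersion matrices with a factor structure}
The third class admits dense matrices with arbitrary signs that are far from diagonally dominant.

\begin{defn}\label{d:factor}
$D$ has a \emph{moderate factor structure} if there are $L\succeq0$ and $\Delta=\diag(\delta_0,\dots,\delta_K)\succ0$ such that $D-L$ is diagonal, $D-L\succeq\Delta$, $\delta_0+L_{00}\le\delta_k$ for all $k\ge1$, and
\begin{equation}\label{eq:factor}
\max_{0\le i\le K}\frac{L_{ii}}{\delta_i}\cdot\min\big\{\rank L,\ \|\Delta^{-1/2}L\Delta^{-1/2}\|\big\}\le1,
\end{equation}
where $\|\cdot\|$ is the spectral norm.
\end{defn}

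\begin{remark}\label{r:examples}
The following matrices have a moderate factor structure, for every $K$.
\begin{itemize}
\item[(i)] The intercept is uncorrelated with the slopes, and $D_1\succ0$ follows a model with $r$ common factors that explain at most the fraction $1/(r+1)$ of each variance. Take $L$ to be the common part, $\delta_1,\dots,\delta_K$ the specific variances, and $\delta_0$ small.
\item[(ii)] The intercept is uncorrelated with the slopes, and the correlation matrix of the slopes has its eigenvalues in an interval $[\delta,2\delta]$. Take $\delta_k=\delta d_{kk}$, $L=\diag(0,D_1-\delta\diag(D_1))$ and $\delta_0$ small.
\item[(iii)] $D$ is any matrix with eigenvalues in an interval $[\delta,\frac32\delta]$. Take $L=D-\delta I$, $\delta_0=\delta/2$ and $\delta_k=\delta$ for $k\ge1$.
\end{itemize}
\end{remark}

\begin{lemma}\label{l:sandwich}
Let $L$ and $\Delta$ satisfy \eqref{eq:factor}, let $\Delta'\succeq\Delta$ be diagonal, and put $N=(\Delta'+L)^{-1}$. Then
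\[N\preceq(\Delta')^{-1}\preceq N+\diag(N).\]
\end{lemma}
\begin{proof}
The first inequality is clear, and so is the second if $L=0$. Let $r=\rank L\ge1$. Condition \eqref{eq:factor} persists when $\Delta$ is replaced by $\Delta'$. After a diagonal congruence we may therefore assume $\Delta=\Delta'=I$. Write $L=UU^T$, where $U$ has $r$ columns and rows $u_i^T$, and put $g=\max_i\|u_i\|^2$. Since $g\le\|L\|$, condition \eqref{eq:factor} implies $g\le1$. Define
\[h_i=u_i^T\Big(I+\sum_{j\ne i}u_ju_j^T\Big)^{-1}u_i,\qquad H=\diag(h_0,\dots,h_K).\]
From $h_i\le g$ we get $\|U^THU\|\le g\|L\|$. From $u_iu_i^T\preceq I$ we get $h_i\le u_i^T(U^TU)^{-1}u_i$, so $\sum_ih_i\le r$ and $\tr(U^THU)\le gr$. By \eqref{eq:factor}, $U^THU\preceq I$, or equivalently $H^{1/2}LH^{1/2}\preceq I$.

It follows that $H^{1/2}(I+L)H^{1/2}\preceq I+H$. With $V=H(I+H)^{-1}$ this reads $V^{1/2}N^{-1}V^{1/2}\preceq I$, that is, $V\preceq N$. Finally $N=I-U(I+U^TU)^{-1}U^T$, and the Sherman--Morrison formula gives $N_{ii}=1/(1+h_i)$. Hence $V=I-\diag(N)$, which proves the claim.
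\end{proof}

\begin{thm}[Ball and Prodromou \cite{BP}]\label{t:BP}
For every linear subspace $\mathcal H$ of $\RR^n$ there is a random vector $Y$ in $\mathcal H\cap[-1,1]^n$ such that $\EE YY^T\succeq P_{\mathcal H}$, the orthogonal projection onto $\mathcal H$.
\end{thm}

The next lemma is a dual form of the resulting spectral lower bound for quadratic forms on the cube. For related bounds see \cite{JTY}.

\begin{lemma}\label{l:signs}
Let $N\succ0$, and suppose that $N\preceq Z\preceq N+\diag(N)$ for a diagonal matrix $Z$. Then there is a random vector $s\in\{\pm1\}^p$ with $\EE s_is_j=N_{ij}/\sqrt{N_{ii}N_{jj}}$ for all $i,j$.
\end{lemma}
\begin{proof}
After a diagonal congruence, $\diag(N)=I$, and $W=Z-N$ satisfies $0\preceq W\preceq I$. We have to show that $N$ lies in the convex hull of the matrices $ss^T$. By separation it suffices to prove $\tr(QN)\le\max_ss^TQs$ for every symmetric $Q$ with zero diagonal.

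Let $\omega$ be the sum of the positive eigenvalues of $Q$. The negative ones sum to $-\omega$, so $\tr(QN)=-\tr(QW)\le\omega$. Apply Theorem~\ref{t:BP} to the span of the eigenvectors with positive eigenvalues. It gives $\EE Y^TQY\ge\omega$. Since $y^TQy$ is affine in each coordinate, its maximum on the cube is attained at a vertex. So $\max_ss^TQs\ge\omega$.
\end{proof}

\section{Optimal Designs and the Equivalence Theorem}\label{s:main}

\subsection{Vertex and non-vertex designs}
We now combine these lemmas. No invariance is assumed, and the support of the design is unrestricted.

\begin{thm}\label{t:main}
Let $K\ge1$ and $q\ge0$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $D$ is balanced;
\item[(b)] $D$ is slope-dominant, and either $q=0$ or the intercept is uncorrelated with the slopes;
\item[(c)] $D$ has a moderate factor structure.
\end{itemize}
Then a design $\xi$ is optimal if and only if $M(\xi)$ is non-singular and
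\begin{equation}\label{eq:main}
\Gamma(\xi)=\diag(\gamma_0,\dots,\gamma_K)\quad\text{with}\quad\gamma_1,\dots,\gamma_K\le0,\quad\gamma_0+\dots+\gamma_K=0.
\end{equation}
The optimal information matrix is $M^*=\hat A^{-\alpha}/\tr(\hat A^{1-\alpha})$ with $\hat A$ from \eqref{eq:shift}. In particular, $M^*=\frac1p\hat A^{-1}$ for the $D$-criterion.
\end{thm}
\begin{proof}
``$\Leftarrow$'' By \eqref{eq:main}, $\psi(x;\xi)=\sum_{k\ge1}|\gamma_k|(1-x_k^2)\ge0$ on $\XX$, so Theorem~\ref{t:equivalence} applies.

\noindent``$\Rightarrow$'' By Lemma~\ref{l:multipliers}(ii), both \eqref{eq:main} and the formula for $M^*$ follow once $\hat C$ is shown to be a moment matrix. Recall that $\hat C_{00}=1\ge\hat C_{kk}$ and that $\hat C^{-1}$ is a positive multiple of $\hat A^\alpha$.

(a) The matrix $\hat A$ has the same off-diagonal entries as $D$, so it is balanced. By Lemma~\ref{l:powers}, so is $\hat A^\alpha$, and Lemma~\ref{l:sequential} applies.

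(b) Slope dominance does not involve the entry $d_{00}$, and it persists when the other diagonal entries increase. So $\hat A$ is slope-dominant, and for $q=0$ Lemma~\ref{l:sequential} applies. If the intercept is uncorrelated with the slopes, then $\hat A^\alpha$ is block diagonal, and $\cmp{\hat A_1^\alpha}\succ0$ by Lemma~\ref{l:powers}. Thus $\hat A^\alpha$ is slope-dominant with $u=0$, and Lemma~\ref{l:sequential} applies again.

(c) Write $\hat A=\Delta'+L$ with $\Delta'=\diag(\delta_0',\dots,\delta_K')$. Then $\delta_k'\ge\delta_k$ for $k\ge1$. We use the representation
\begin{equation}\label{eq:resolvent}
B^{-\alpha}=\int_{[0,\infty)}(B+tI)^{-1}\,\nu(dt)\qquad(B\succ0),
\end{equation}
where $\nu(dt)=\pi^{-1}\sin(\pi\alpha)\,t^{-\alpha}dt$ for $\alpha<1$, and $\nu$ is the unit mass at $0$ for $\alpha=1$.

We first show that $\delta_0'\ge\delta_0$. Suppose not. Then $\lambda_k>0$ for some $k$. For $t\ge0$, the submatrix of $(\hat A+tI)^{-1}$ on the indices $\{0,k\}$ is the inverse of the Schur complement
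\[\diag(\delta_0'+t,\delta_k'+t)+\tilde L,\qquad\tilde L=L_{JJ}-L_{JJ'}\big(\Delta'_{J'J'}+tI+L_{J'J'}\big)^{-1}L_{J'J},\]
where $J=\{0,k\}$ and $J'$ is its complement. Here $0\preceq\tilde L\preceq L_{JJ}$. Since $\delta_0'+L_{00}<\delta_0+L_{00}\le\delta_k'$, the first diagonal entry of this $2\times2$ Schur complement is smaller than the second. Therefore $((\hat A+tI)^{-1})_{00}>((\hat A+tI)^{-1})_{kk}$ for all $t\ge0$. By \eqref{eq:resolvent}, $\hat C_{kk}<1$, which contradicts \eqref{eq:slack}.

So $\Delta'\succeq\Delta$. Apply Lemma~\ref{l:sandwich} to $\Delta'+tI$ and integrate with \eqref{eq:resolvent}. This yields
\[\hat A^{-\alpha}\preceq(\Delta')^{-\alpha}\preceq\hat A^{-\alpha}+\diag(\hat A^{-\alpha}).\]
Let $s$ be the sign vector given by Lemma~\ref{l:signs} for $N=\hat A^{-\alpha}$. Then $X_k=\hat C_{kk}^{1/2}s_0s_k$ defines a random vector in $\XX$ with moment matrix $\hat C$.
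\end{proof}

For $q=0$ and equi-correlated slopes, the inequality in part (ii) below is the necessary condition of \cite[Corollary~4.5]{GHRS}.

\begin{cor}\label{c:interior}
Under the assumptions of Theorem~\ref{t:main} the following hold.
\begin{itemize}
\item[(i)] An optimal design uses only the levels $\pm1$ of factor $k$ if and only if $\hat C_{kk}=1$. So all optimal designs are vertex designs if $\diag(\hat C)=I$, and none is otherwise.
\item[(ii)] There is an optimal design with a support point in the interior of $\XX$ if and only if $D\succ0$ and
\[(D^{-\alpha})_{kk}<(D^{-\alpha})_{00}\qquad(k=1,\dots,K).\]
\end{itemize}
\end{cor}
\begin{proof}
Under \eqref{eq:reweight}, optimal designs correspond to random vectors with moment matrix $\hat C$, and $\EE(1-X_k^2)=1-\hat C_{kk}$. This gives (i). An interior support point forces $\hat C_{kk}<1$ for all $k\ge1$. Then $\lambda=0$ and $\hat A=D$, which gives the condition in (ii). Conversely, under that condition $\lambda=0$ satisfies \eqref{eq:slack}, and $\hat C_{kk}<1$ for all $k\ge1$. In cases (a) and (b), Lemma~\ref{l:sequential} provides an interior point. In case (c), all points constructed in the proof are interior.
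\end{proof}

\begin{remark}
In cases (a) and (b) the proof is an algorithm. Each step of Lemma~\ref{l:sequential} at most triples the support. Carath\'eodory's reduction, which only solves linear systems, brings it back to at most $p(p+1)/2$ points without changing the moments. Once $\hat C$ has been computed from the concave problem in $K$ variables, an optimal design is thus obtained with polynomially many arithmetic operations, and no quadratic form has to be minimized over the cube.
\end{remark}

\subsection{Sharpness of the assumptions}
The diagonal form does not hold for every $D$. Condition (a) is the weakest possible condition on the signs of the covariances. For three slopes uncorrelated with the intercept, condition (b) is, up to its boundary, the weakest one for the $D$-criterion that depends only on the correlations. Condition (c) is addressed in Remark~\ref{r:sharp}.

\begin{thm}\label{t:sharp}
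\leavevmode
\begin{itemize}
\item[(i)] Let $q\ge0$, and fix a symmetric pattern of signs $+,0,-$ for the off-diagonal entries. Then $\Gamma^*$ is diagonal for all $D\succ0$ with this pattern if and only if the pattern is balanced.
\item[(ii)] Let $q=0$, $K=3$ and $D=\diag(d_{00},D_1)\succ0$. If $\cmp{D_1}$ has a negative eigenvalue, then $\Gamma^*$ is not diagonal for some dispersion matrix with the same correlations as $D$.
\end{itemize}
\end{thm}
\begin{proof}
(i) ``$\Leftarrow$'' This is Theorem~\ref{t:main}(a).

\noindent``$\Rightarrow$'' An unbalanced pattern contains a cycle of length $m\ge3$ with an odd number of positive signs. On the indices of this cycle, let $Q$ be the symmetric matrix whose entries $\pm1$ on the edges of the cycle are opposite to the pattern, with zeros elsewhere. The product of these entries along the cycle is $-1$. Hence $y^TQy\le2(m-2)$ for $y\in\{\pm1\}^m$, and so for $y\in[-1,1]^m$. Extending $Q$ by zeros, we get $\tr(QC)\le2m-4$ for every moment matrix $C$.

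On the cycle, $Q=R+R^T$ for a signed cyclic shift $R$ with characteristic polynomial $z^m+1$. So the largest eigenvalue of $Q$ is $2\cos(\pi/m)$. For $\epsilon>0$ put $B=(2\cos(\pi/m)+\epsilon)I_m-Q\succ0$. The matrix $B^{-\alpha}$ commutes with $R$, so its diagonal is constant. Extend $B$ by a diagonal block to a matrix $D$ such that $D^{-\alpha}$ has constant diagonal. Then $\lambda=0$ by \eqref{eq:slack}, and as $\epsilon\to0$,
\[\tr(Q\hat C)=m\,\frac{\tr(QB^{-\alpha})}{\tr (B^{-\alpha})}\longrightarrow2m\cos\frac\pi m\ge2m-\frac{\pi^2}m>2m-4.\]
For small $\epsilon$, $\hat C$ is not a moment matrix, and $\Gamma^*$ is not diagonal by Lemma~\ref{l:diagonal}.

The optimal moment matrix is the unique maximizer of the jointly continuous function $\phi_q(C)/\tr(DC)$ over a fixed compact set. Hence it depends continuously on $D$, and so does $\Gamma^*$. We may therefore give the remaining entries of $D$ small values with the prescribed signs.

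(ii) Rescale the coefficients so that $D^{-1}$ has unit diagonal. This changes neither the correlations nor the signature of $\cmp{D_1}$. Now $\lambda=0$ and $\hat C=D^{-1}$. Suppose that $\Gamma^*$ is diagonal. By Lemma~\ref{l:diagonal}, $D_1^{-1}=\EE XX^T$ with $X\in\{\pm1\}^3$, and we may assume that $X$ and $-X$ have the same distribution. As $|\EE X_1X_2|<1$, the pair $(X_1,X_2)$ takes all four values. The conditional mean of $X_3$ is an odd function on $\{\pm1\}^2$, hence linear. So it equals the linear regression $-(d_{31}X_1+d_{32}X_2)/d_{33}$. It is bounded by $1$ in absolute value, which gives $|d_{31}|+|d_{32}|\le d_{33}$. The same holds in the other two rows, so $\cmp{D_1}\succeq0$, a contradiction.
\end{proof}

\section{Explicit Designs for Arbitrary \texorpdfstring{$K$}{K}}\label{s:explicit}

\subsection{Equi-correlated slopes and rhombic designs}
Let $K\ge2$ and $D=\diag(d_0,D_1)$, where $D_1$ has diagonal entries $d_1$ and off-diagonal entries $d_2$. The parameters range over the model cone $\mathcal C_K$ of \cite{GHRS}, given by $d_0,d_1>0$ and $-d_1/(K-1)\le d_2\le d_1$. Theorem~\ref{t:main} covers $d_2\le0$ by (a) and $0\le d_2\le d_1/2$ by (c). We now treat the whole cone.

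Put $\tilde K=\lfloor K/2\rfloor$. For $0\le j\le\tilde K$ and $0<t\le1$, let $\mathcal O_j(t)$ be the set of points in $\{\pm t\}^K$ with $j$ or $K-j$ negative entries. A \emph{rhombic design} \cite{GHRS} is a mixture of the uniform designs on $\mathcal O_0(t_0),\dots,\mathcal O_{\tilde K}(t_{\tilde K})$.

With $P=\one\one^T/K$, write $[n_0,n_1,n_2]=\diag(n_0,\,n_1P+n_2(I-P))$. Then $D=[d_0,a,b]$, where $a=d_1+(K-1)d_2$ and $b=d_1-d_2$. The matrices $H_1=[K,-1,-1]$ and $H_2=[K-1,K-1,-1]$ satisfy
\[f(x)^TH_1f(x)=K-\|x\|^2,\qquad f(x)^TH_2f(x)=K-1+2\sum_{j<k}x_jx_k.\]
The first form is non-negative on $\XX$. The second is affine in each coordinate and equals $(\one^Tx)^2-1$ at the vertices, so it is non-negative on $\XX$ when $K$ is odd. This is the classical odd clique inequality for cuts, see \cite{DL}. For scalars $\lambda,\mu$ let
\[A(\lambda,\mu)=D-\lambda H_1-\mu H_2=[\,d_0-K\lambda-(K-1)\mu,\ a+\lambda-(K-1)\mu,\ b+\lambda+\mu\,].\]
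Where this matrix is positive definite, write $A(\lambda,\mu)^{-\alpha}=[n_0,n_1,n_2]$ and
\[\ell_1=Kn_0-n_1-(K-1)n_2,\qquad\ell_2=n_0+n_1-n_2,\qquad\ell_3=(K+1)n_1-n_2.\]
Note that $K\ell_2=\ell_1+\ell_3$. Finally, define
\begin{gather*}
\kappa=(K+1)^{-q-1},\qquad\rho=\frac{1-\kappa}{1+(K-1)\kappa},\qquad w=\frac{d_0+Kd_1-(K-1)d_2}{1+K^{-q}+(K-1)(K+1)^{-q}},\\
\lambda^\circ=(1+(K-1)\kappa)w-d_1,\qquad\mu^\circ=d_2-(1-\kappa)w.
\end{gather*}
Since $\rho\lambda^\circ+\mu^\circ=d_2-\rho d_1$, the three cases below partition $\mathcal C_K$.

\begin{thm}\label{t:rhombic}
Let $(d_0,d_1,d_2)\in\mathcal C_K$ and $q\ge0$. Then $M^*$ is proportional to $A(\lambda,\mu)^{-\alpha}$, and $\Gamma^*$ is a positive multiple of $\lambda H_1+\mu H_2$, where $\lambda,\mu\ge0$ are as follows.
\begin{itemize}
\item[(i)] If $K$ is even, or $d_2\le\rho d_1$, or $\mu^\circ<0$, then $\mu=0$, and $\lambda$ is the smallest non-negative number with $A(\lambda,0)\succ0$ and $\ell_1\ge0$.
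\item[(ii)] If $K$ is odd, $d_2>\rho d_1$ and $\lambda^\circ,\mu^\circ\ge0$, then $(\lambda,\mu)=(\lambda^\circ,\mu^\circ)$.
\item[(iii)] If $K$ is odd, $d_2>\rho d_1$ and $\lambda^\circ<0$, then $\lambda=0$, and $\mu$ is the smallest non-negative number with $A(0,\mu)\succ0$ and $\ell_2\ge0$.
\end{itemize}
Put $y=n_1/n_0$ and $z=n_2/n_0$. An optimal design is obtained by \eqref{eq:reweight} from the following distribution, which is uniform on each of the sets named. In cases (i) and (ii) it gives probability $\pi_0$ to $\mathcal O_0(t)$ and $1-\pi_0$ to $\mathcal O_{\tilde K}(t)$, where
\[t^2=\frac{y+(K-1)z}K,\qquad\pi_0=\frac{Ky/t^2-e}{K^2-e},\qquad e=K-2\tilde K.\]
This design is rhombic, and in case (ii) it is uniform on $\mathcal O_{\tilde K}(1)$. In case (iii) no rhombic design is optimal. Here the distribution gives probability $Ky$ to $\mathcal O_{\tilde K}(1)$, probability $z-(K+1)y$ to the edge midpoints of $\XX$ with coordinate sum zero, and probability $1+y-z$ to the origin.
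\end{thm}
\begin{proof}
Apply Lemma~\ref{l:multipliers} to $H_1,H_2$ if $K$ is odd, and to $H_1$ alone, with $\mu=0$, if $K$ is even. Conditions \eqref{eq:KKT} read $\ell_1\ge0$, $\lambda\ell_1=0$ and, for odd $K$, $\ell_2\ge0$, $\mu\ell_2=0$. The quantity $\ell_1$ increases strictly in $\lambda$, and $\ell_2$ increases strictly in $\mu$. So the descriptions in (i) and (iii) follow once we know that $\mu=0$ and $\lambda=0$, respectively.

\emph{The multipliers for odd $K$.} We also show that $\ell_3\ge0$ in cases (i) and (ii), and $\ell_3<0$ in case (iii). By the definition of $n_1$ and $n_2$, $\ell_3$ has the sign of
\begin{equation}\label{eq:sign}
(b-\kappa a)+(1-\kappa)\lambda+(1+(K-1)\kappa)\mu,
\end{equation}
and $b-\kappa a$ has the sign of $\rho d_1-d_2$.

Let $d_2\le\rho d_1$. Then $\ell_3\ge0$. If $\mu>0$, then $\ell_3>0$ and hence $\ell_2>0$, contradicting $\mu\ell_2=0$. So $\mu=0$.

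Now let $d_2>\rho d_1$. Substitution gives $A(\lambda^\circ,\mu^\circ)=Kw\,[K^{-q-1},1,\kappa]\succ0$. At this point $[n_0,n_1,n_2]$ is proportional to $[K,1,K+1]$, so $\ell_1=\ell_2=\ell_3=0$. This settles the multipliers in case (ii). In the other two cases $(\lambda,\mu)\ne(\lambda^\circ,\mu^\circ)$. The strictly concave function $F$ has gradient $-(\ell_1,(K-1)\ell_2)$, which vanishes at $(\lambda^\circ,\mu^\circ)$. With $\ell_1,\ell_2$ evaluated at $(\lambda,\mu)$, concavity and $\lambda\ell_1=\mu\ell_2=0$ give
\begin{equation}\label{eq:gradient}
0<F(\lambda^\circ,\mu^\circ)-F(\lambda,\mu)\le-\lambda^\circ\ell_1-(K-1)\mu^\circ\ell_2.
\end{equation}

If $\lambda^\circ<0$, then $\mu^\circ>0$, and \eqref{eq:gradient} gives $\ell_1>0$, so $\lambda=0$. For $\mu=0$ we get $\ell_3<0$ from \eqref{eq:sign}. For $\mu>0$ we get $\ell_2=0$ and $\ell_3=-\ell_1<0$.

If $\mu^\circ<0$, then $\lambda^\circ>0$, and \eqref{eq:gradient} gives $\ell_2>0$, so $\mu=0$. Suppose that also $\lambda=0$. As $b<\kappa a$, we have $\ell_3<0$ and thus $n_0>n_2-n_1>Kn_1$. This means $d_0<K^{-q-1}a$. Consequently
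\[K\big(d_0+Kd_1-(K-1)d_2\big)=Kd_0+a+(K^2-1)b<a\big(K^{-q}+1+(K-1)(K+1)^{-q}\big),\]
that is, $Kw<a$. Then $Kd_2=a-b>(1-\kappa)a>(1-\kappa)Kw$, contradicting $\mu^\circ<0$. Hence $\lambda>0$, $\ell_1=0$ and $\ell_3=K\ell_2>0$.

\emph{The designs.} A distribution that is invariant under permutations and under $x\mapsto-x$ has moment matrix $[1,y,z]$ if and only if
\begin{equation}\label{eq:two}
\EE(\one^TX)^2=Ky,\qquad\EE\|X\|^2=y+(K-1)z.
\end{equation}
In cases (i) and (ii), $\ell_1\ge0$ gives $t\le1$, and $z>0$ gives $\pi_0<1$. The inequality $\pi_0\ge0$ is trivial for even $K$ and equivalent to $\ell_3\ge0$ for odd $K$. The two expectations are $(\pi_0K^2+(1-\pi_0)e)t^2=Ky$ and $Kt^2$, as required. In case (ii), $\ell_1=\ell_3=0$ gives $t=1$ and $\pi_0=0$.

In case (iii), the three probabilities sum to $1$ and are non-negative because $\ell_3<0\le\ell_2$. On the three sets, $((\one^Tx)^2,\|x\|^2)$ equals $(1,K)$, $(0,K-1)$ and $(0,0)$, which gives \eqref{eq:two}. In all cases Lemma~\ref{l:multipliers}(ii) now yields optimality and the formulas for $M^*$ and $\Gamma^*$.

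For odd $K$, every point of a rhombic design satisfies $K(\one^Tx)^2\ge\|x\|^2$. If such a design is optimal, then \eqref{eq:two} gives $K^2y\ge y+(K-1)z$, that is, $\ell_3\ge0$. This fails in case (iii).
\end{proof}

For the $D$-criterion we have $\rho=\frac12$, and $\ell_1=0$ and $\ell_2=0$ reduce to quadratic equations. For the $A$-criterion, $\rho=(K+2)/(K+3)$.

\begin{cor}\label{c:conjecture}
Let $(d_0,d_1,d_2)\in\mathcal C_K$. For even $K$ a $D$-optimal rhombic design always exists. For odd $K$ one exists if and only if
\[d_2\le\frac{d_1}2\qquad\text{or}\qquad2K(K-1)d_2\le2Kd_0+(K^2-2K-1)d_1.\]
In particular, Conjecture~6.1 of \cite{GHRS} is true.
\end{cor}
\begin{proof}
For $q=0$ we have $\lambda^\circ=2K(d_0+Kd_1-(K-1)d_2)/(K+1)^2-d_1$. So the second inequality says $\lambda^\circ\ge0$, and the stated conditions describe the complement of case (iii).
\end{proof}

\begin{remark}\label{r:sharp}
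For $K=3$, no optimal design was found in \cite{GHRS} in the region $d_2>d_1/2$, $3d_0+9d_1\le22d_2$. This region is the union of cases (ii) and (iii), which are separated by the plane $6d_2=3d_0+d_1$.

For $q=0$, any odd $K\ge3$ and any $d_2>d_1/2$, the equation $\lambda^\circ=0$ has a solution $d_0>0$. There $\mu=d_2-d_1/2>0$, so $\Gamma^*$ is not diagonal. Taking $L=\diag(0,d_2\one\one^T)$ and letting $d_2$ decrease to $d_1/2$ shows that the constant $1$ in \eqref{eq:factor} cannot be increased.
\end{remark}

\subsection{Covariances on a forest}
Let $q=0$, and let the graph of $D\succ0$ be a forest with edge set $\mathcal E$. Examples are tridiagonal matrices, and uncorrelated slopes that are arbitrarily correlated with the intercept. For $t>0$ define
\[a_i(t)=t+\frac12\sum_{j\ne i}\Big(\sqrt{t^2+4d_{ij}^2}-t\Big),\qquad r_{ij}(t)=\frac{-2d_{ij}}{t+\sqrt{t^2+4d_{ij}^2}}.\]
The sum $\sum_ia_i(t)=(p-|\mathcal E|)t+\sum_{\mathcal E}(t^2+4d_{ij}^2)^{1/2}$ increases strictly from $2\sum_{\mathcal E}|d_{ij}|$ to infinity. The initial value is less than $\tr D$, because $D$ is balanced and so $\one^T\cmp D\one>0$. Hence there is a unique $t>0$ with $\sum_ia_i(t)=\tr D$.

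\begin{cor}
For this $t$, the $D$-optimal designs are vertex designs if and only if $a_k(t)\ge d_{kk}$ for $k=1,\dots,K$. In that case, with $x_0=1$, a $D$-optimal design is
\[\xi(x)\propto\sigma^2(x)\prod_{\{i,j\}\in\mathcal E}\big(1+r_{ij}(t)x_ix_j\big),\qquad x\in\{\pm1\}^K.\]
\end{cor}
\begin{proof}
Under the distribution proportional to the product, the variables $X_iX_j$, $\{i,j\}\in\mathcal E$, are independent with means $r_{ij}=r_{ij}(t)$. Its moment matrix $R$ therefore has as entries the products of the $r_{ij}$ along paths, and zeros between different components. The inverse $R^{-1}$ has entries $-r_{ij}/(1-r_{ij}^2)$ off the diagonal and $1+\sum_{j\ne i}r_{ij}^2/(1-r_{ij}^2)$ on it. So $tR^{-1}$ has the off-diagonal entries and the trace of $D$, and its diagonal entries are $a_i(t)$.

\noindent``$\Leftarrow$'' The numbers $\lambda_k=a_k(t)-d_{kk}\ge0$ satisfy \eqref{eq:slack} with $\hat A=tR^{-1}$ and $\hat C=R$. Now use \eqref{eq:reweight}, Theorem~\ref{t:main}(a) and Corollary~\ref{c:interior}(i).

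\noindent``$\Rightarrow$'' By Corollary~\ref{c:interior}(i), $\hat A^{-1}$ has constant diagonal. So both $\hat A$ and $tR^{-1}$ are critical points of the strictly concave function $\log\det$ on the positive definite matrices with the off-diagonal entries and the trace of $D$. Hence they coincide, and $a_k(t)-d_{kk}=\lambda_k\ge0$.
\end{proof}

\section{Discussion}
On three full-dimensional classes of dispersion matrices, the optimal information matrix is obtained by moving variance from the intercept to the slopes and taking a negative power of the result. The matrix $\Gamma^*$ records the amounts moved, and the diagonal of $D^{-\alpha}$ decides whether interior points can occur. In the equi-correlated model a single further inequality is needed, and only for odd $K$. It accounts for the difference between even and odd dimensions that was observed in \cite{GHRS}.

Theorem~\ref{t:sharp} rules out an extension of the diagonal form to all $D$. Two intermediate questions are left open. We do not know whether case (b) of Theorem~\ref{t:main} holds for $q>0$ when the intercept is correlated with the slopes. Also, the bound $1/(r+1)$ in Remark~\ref{r:examples}(i) has been shown to be sharp only for $r=1$. We expect that the number of factors is irrelevant:

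\begin{conj}
Let $q=0$ and $D=\diag(d_{00},D_1)\succ0$ with $D_1\succeq\frac12\diag(D_1)$. Then $\Gamma^*$ is diagonal.
\end{conj}

\end{document}
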